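\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{claim}{Claim}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\ve}{\mathbf{e}}

\title{Critical Points of Linear Networks with a Butterfly Encoder:\\ A One-Neuron Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder-decoder butterfly network is a truncated butterfly network followed by two dense linear layers. Ailon, Leibovitch and Nair expressed its loss at a critical point through a subset of the eigenvalues of a data-dependent matrix, and showed that a local minimum selects the largest ones. We give a simpler proof of this theorem. The shortest earlier arguments we know compare singular value decompositions of the output and of the residual, and treat full-rank and rank-deficient points separately. Our proof moves one hidden neuron and reads off the sign of one $2\times 2$ determinant, whatever the rank. It works directly with the given data and uses nothing beyond the spectral theorem for symmetric matrices.
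\end{abstract}

\section{Introduction}\label{sec:intro}
An encoder-decoder butterfly network maps a data matrix $X$ to $\overline{Y}=DEBX$. The matrix $B$ is a truncated butterfly network: a product of sparse layers wired as in the fast Fourier transform, of which only $\ell$ outputs are retained. The dense matrices $E$ and $D$ pass these outputs through a hidden layer of $k\le\ell$ neurons. Training minimizes the squared distance from $\overline{Y}$ to a target $Y$.

\citet{AilonLN21} introduced this network to study whether a butterfly layer makes optimization harder. Their main theorem says that the loss at a critical point is $\tr(YY^T)$ minus a sum of eigenvalues of a matrix $\Sigma(B)$, and that at a local minimum these are the $k$ largest. It extends the classical result of \citet{BaldiH89} to a setting in which $\Sigma(B)$ may be singular.

A critical point can miss one of the top $k$ eigenvalues in two ways. It may spend a neuron on a smaller eigenvalue, or it may leave a neuron idle, so that the output has rank below $k$. Proofs of such results usually supply one argument for each possibility (see Section \ref{sec:related}). We show that one argument is enough.

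\subsection{Our Contribution}
We prove the theorem of \citet{AilonLN21} at full strength (Theorem \ref{thm:main}). The contribution is the proof, which we outline here. Each hidden neuron adds a term $\vp\vh^T$ to the output, and we call $\|\vp\|^2\|\vh\|^2$ its \emph{energy}. At a critical point, in a suitable basis of the hidden layer, each energy is zero or an eigenvalue of $\Sigma(B)$, and the loss is $\tr(YY^T)$ minus the total energy. Now take an unused eigenvalue $\lambda>0$, and tilt the two ends of one neuron towards it by amounts $s$ and $t$. To second order the loss changes by
$$\|\vh\|^2s^2-2\lambda st+\lambda\|\vp\|^2t^2 .$$
This form is indefinite exactly when the energy is below $\lambda$. So at a local minimum none of the $k$ energies is below an unused eigenvalue, which is the theorem.

Compared with the shortest earlier proof that we know \citep[Appendix A.5]{JoszO26}, three things are removed, at the price of one change of basis.

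(1) There is no case distinction on the rank. An idle neuron has energy zero, and the same formula applies to it.

(2) There is no singular value decomposition. The spectra of the output and the residual are never computed or matched to that of the target. Only $\Sigma(B)$, the matrix in the statement, is diagonalized.

(3) There is no reduction to matrix factorization. The data are not whitened, and $BXX^TB^T$ is never inverted. As a result the argument also works without the rank and distinctness assumptions (Proposition \ref{prop:general}).

\section{Related Work}\label{sec:related}
\citet{BaldiH89} analyzed two-layer linear networks under rank and distinctness assumptions, and \citet{Kawaguchi16} treated deeper networks. For two layers the assumptions have since been removed. \citet{ZhouL17} parametrize all critical points, and \citet{NouiehedR18} rule out spurious local minima using local openness of matrix multiplication. \citet{ZhuSEW18} find negative curvature at every non-optimal critical point when the data have full row rank. They use a regularized problem at full-rank points and the result of \citet{NouiehedR18} at the others. \citet{LejayLT26} avoid Hessians, again with separate constructions for the two kinds of points. Since $B$ can be absorbed into the data, we claim no novelty for the statements below.

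The works closest to this paper are \citet{HaLB20}, \citet{JoszO26} and \citet{HoVB08}. For a general smooth loss, \citet{HaLB20} bound the gradient at a second-order critical point in terms of the $k$-th singular value of the product. They use one rank-one perturbation of the factors when the product has rank $k$, and another when it does not. \citet[Theorem 4.3]{JoszO26} give a short proof along these lines for the squared loss of matrix factorization. \citet[Theorem 2.3]{HoVB08} tilt a single rank-one term of the product, and our perturbation is a two-parameter form of theirs. They work near the product and choose balanced factors for it. This does not settle the question near a given pair $(D,E)$: when $\Sigma(B)$ is singular there are critical points with $E=0$ and $D\neq0$, and no change of basis balances them.

Our first step is classical. The invariance of the column space of $D$ under $\Sigma(B)$, and the choice of eigenvectors as columns, come from \citet{BaldiH89}. The version with zero columns appears in \citet{AilonLN21} and in \citet{ValaviLR20}. The latter also normalize the encoder, and then compute Hessian eigenvalues separately for zero, deficient and full rank. What we add is the observation that the sign of one determinant depends on a neuron only through its energy. This makes it unnecessary to balance the factors, normalize the encoder or know the rank.

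\section{Encoder-Decoder Butterfly Network}\label{sec:network}
Fix $X\in\R^{n\times d}$, $Y\in\R^{m\times d}$ and integers $1\le k\le\ell\le m\le n$, and write $[k]=\{1,\ldots,k\}$. For $D\in\R^{m\times k}$, $E\in\R^{k\times\ell}$ and $B\in\R^{\ell\times n}$, the output and the loss are
$$\overline{Y}=DEBX,\qquad \Loss=\|Y-\overline{Y}\|_\F^2 .$$
As in \citet{AilonLN21}, the butterfly structure plays no part in the proof, so $B$ may be any matrix. Let $\Pi\in\R^{d\times d}$ be the orthogonal projection onto the row space of $BX$, and put
$$\Sigma=\Sigma(B)=Y\Pi Y^T .$$
When $BXX^TB^T$ is invertible, this is their matrix $YX^TB^T(BXX^TB^T)^{-1}BXY^T$. It is positive semidefinite of rank at most $\ell$. We list its eigenvalues as $\lambda_1\ge\cdots\ge\lambda_m$ and set $\lambda_{m+1}=0$, so that $\lambda_i=0$ for $i>\ell$.

We call a point \emph{critical} if the gradient of $\Loss$ in $(D,E)$ vanishes. We call a critical point a \emph{saddle} if the Hessian in $(D,E)$ takes both signs. A saddle is neither a local minimum nor a local maximum, whether $B$ is held fixed or trained as well.

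\begin{theorem}[\citealp{AilonLN21}, Theorem 1]\label{thm:main}
Suppose that a) $BXX^TB^T$ is invertible, b) $\lambda_1>\cdots>\lambda_\ell>0$, and c) the point $(D,E,B)$ is critical. Then there is a set $I\subseteq[\ell]$ with $|I|\le k$ for which
$$\Loss=\tr(YY^T)-\sum_{i\in I}\lambda_i .$$
If $I\neq[k]$, the point is a saddle. In particular, $I=[k]$ at every local minimum.
\end{theorem}

Appendix \ref{app:theorem} contains the proof. \citet{AilonLN21} also use the converse, that for fixed $B$ a critical point with $I=[k]$ is a global minimum. This is included in the next proposition, which needs neither a) nor b) and is proved in Appendix \ref{app:prop}.

\begin{prop}\label{prop:general}
For any $X$, $Y$ and $B$, every pair $(D,E)$ satisfies $\Loss\ge\tr(YY^T)-\sum_{i\in[k]}\lambda_i$. Every critical point either attains this bound or is a saddle.
\end{prop}

\section{Conclusion}
\textbf{Discussion}: The classification of critical points rests on one comparison, between the energy of a neuron and an eigenvalue that the network does not use. The rank of the output, the balance between the two layers and the kernel of $\Sigma$ do not enter this comparison, and so none of them needs its own argument.

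\textbf{Future Work}: Like the original proof, ours never moves $B$. It therefore does not decide whether training the butterfly weights can stop at a matrix $B$ for which $\lambda_1+\cdots+\lambda_k$ is only locally maximal. This seems to need another idea, since a change of basis between two butterfly layers generally destroys their sparsity.

\begin{thebibliography}{12}

\bibitem[Ailon et~al.(2021)Ailon, Leibovitch, and Nair]{AilonLN21}
Nir Ailon, Omer Leibovitch, and Vineet Nair.
\newblock Sparse linear networks with a fixed butterfly structure: Theory and practice.
\newblock In \emph{Uncertainty in Artificial Intelligence, UAI}, 2021. arXiv:2007.08864.

\bibitem[Baldi and Hornik(1989)]{BaldiH89}
Pierre Baldi and Kurt Hornik.
\newblock Neural networks and principal component analysis: Learning from examples without local minima.
\newblock \emph{Neural Networks}, 2(1):53--58, 1989.

\bibitem[Fan(1949)]{Fan49}
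Ky Fan.
\newblock On a theorem of Weyl concerning eigenvalues of linear transformations I.
\newblock \emph{Proceedings of the National Academy of Sciences}, 35(11):652--655, 1949.

\bibitem[Ha et~al.(2020)Ha, Liu, and Barber]{HaLB20}
Wooseok Ha, Haoyang Liu, and Rina Foygel Barber.
\newblock An equivalence between critical points for rank constraints versus low-rank factorizations.
\newblock \emph{SIAM Journal on Optimization}, 30(4), 2020. arXiv:1812.00404.

\bibitem[Ho et~al.(2008)Ho, Van~Dooren, and Blondel]{HoVB08}
Ngoc-Diep Ho, Paul Van~Dooren, and Vincent~D. Blondel.
\newblock Descent methods for nonnegative matrix factorization.
\newblock arXiv:0801.3199, 2008.

\bibitem[Josz and Ouyang(2026)]{JoszO26}
C\'edric Josz and Wenqing Ouyang.
\newblock Computing Kurdyka-\L{}ojasiewicz exponents via composition and symmetry.
\newblock arXiv:2602.22553, 2026.

\bibitem[Kawaguchi(2016)]{Kawaguchi16}
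Kenji Kawaguchi.
\newblock Deep learning without poor local minima.
\newblock In \emph{Advances in Neural Information Processing Systems}, pages 586--594, 2016.

\bibitem[Lejay et~al.(2026)Lejay, Lenotre, and Toubra]{LejayLT26}
Antoine Lejay, Lionel Lenotre, and Sa\"id Toubra.
\newblock The thalweg and the loss landscape of deep linear networks without Hessians.
\newblock arXiv:2611.26671, 2026.

\bibitem[Nouiehed and Razaviyayn(2018)]{NouiehedR18}
Maher Nouiehed and Meisam Razaviyayn.
\newblock Learning deep models: Critical points and local openness.
\newblock arXiv:1803.02968, 2018.

\bibitem[Valavi et~al.(2020)Valavi, Liu, and Ramadge]{ValaviLR20}
Hossein Valavi, Sulin Liu, and Peter~J. Ramadge.
\newblock The landscape of matrix factorization revisited.
\newblock arXiv:2002.12795, 2020.

\bibitem[Zhou and Liang(2017)]{ZhouL17}
Yi Zhou and Yingbin Liang.
\newblock Critical points of neural networks: Analytical forms and landscape properties.
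\newblock arXiv:1710.11205, 2017.

\bibitem[Zhu et~al.(2018)Zhu, Soudry, Eldar, and Wakin]{ZhuSEW18}
Zhihui Zhu, Daniel Soudry, Yonina~C. Eldar, and Michael~B. Wakin.
\newblock The global optimization geometry of shallow linear neural networks.
\newblock arXiv:1805.04938, 2018.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:theorem}
\textbf{Comparison with \citet{AilonLN21} and \citet{JoszO26}}: The original proof derives closed forms for both $D$ and $E$, and then exchanges an eigenvector in use for a better one. As written, that last step does not reach points where the columns of $D$ span the top $r<k$ eigenvectors, such as $D=0$, $E=0$, because there is then no worse eigenvector to give up. The proof of \citet{JoszO26} applies once $BX$ is whitened. It expands the loss in a general direction, takes the largest singular pair of the residual, and branches on the rank of the output, using the smallest singular pair of the output in the full-rank case. It then shows that the singular values of the output and the residual together make up those of the target. The two claims below replace these steps.

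\medskip
Write $\tilde X=BX$, $H=E\tilde X$ and $R=Y-DH$, so that $\Loss=\|R\|_\F^2$. The gradients in $D$ and $E$ are $-2RH^T$ and $-2D^TR\tilde X^T$, so a point is critical when
\begin{equation}\label{eq:critical}
RH^T=0\qquad\text{and}\qquad D^TR\tilde X^T=0 .
\end{equation}
A \emph{neuron} is a column $\vp$ of $D$ together with the matching row $\vh^T$ of $H$, and its \emph{energy} is $\|\vp\|^2\|\vh\|^2$. The output $DH$ is the sum of the $k$ terms $\vp\vh^T$. A \emph{change of hidden basis} replaces $(D,E)$ by $(DC,C^{-1}E)$ for an invertible $C$. It is an invertible linear map of the parameters that preserves $\Loss$, so it preserves critical points and saddles. We state two claims, neither of which assumes a) or b), deduce the theorem, and then prove the claims.

\begin{claim}[Energies at a critical point]\label{claim:energy}
At a critical point there are orthonormal vectors $\vu_1,\ldots,\vu_m$ with $\Sigma\vu_i=\lambda_i\vu_i$ and a set $J\subseteq[m]$ such that, after a change of hidden basis, the non-zero columns of $D$ are the $\vu_i$ with $i\in J$, each occurring once. The neuron with column $\vu_i$ has energy $\lambda_i$, and $\Loss=\tr(YY^T)-\sum_{i\in J}\lambda_i$.
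\end{claim}

\begin{claim}[Moving one neuron]\label{claim:move}
At a critical point, let $\vu$ be a unit vector with $\vu^TD=0$, and put $\lambda=\vu^T\Sigma\vu$. If some neuron has energy less than $\lambda$, then the point is a saddle.
\end{claim}

Apply Claim \ref{claim:energy} and take $I=J\cap[\ell]$. The formula for the loss follows, since $\lambda_i=0$ for $i>\ell$. Suppose $I\neq[k]$. As $|J|\le k$, some $a\in[k]$ lies outside $J$, and so $\vu_a^TD=0$. Then one of the $k$ columns of $D$ is not among $\vu_1,\ldots,\vu_k$. Its neuron has energy at most $\lambda_{k+1}$, which is less than $\lambda_a$ by b). By Claim \ref{claim:move} the point is a saddle. This proves the theorem.

\begin{proof}[Proof of Claim \ref{claim:energy}]
The second equation in \eqref{eq:critical} gives $D^TR\Pi=0$. Since $H\Pi=H$, the two equations yield
\begin{equation}\label{eq:normal}
YH^T=DHH^T\qquad\text{and}\qquad \Pi Y^TD=H^TD^TD .
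\end{equation}
Hence
$$\Sigma D=YH^TD^TD=D\,(HH^TD^TD),$$
so the symmetric matrix $\Sigma$ maps the column space of $D$ into itself. By the spectral theorem, this space is spanned by a subset $\{\vu_i: i\in J\}$ of an orthonormal eigenbasis. Invertible column operations turn the columns of $D$ into these vectors and zeros, and we make this change of hidden basis.

The new point is critical, so \eqref{eq:critical} and \eqref{eq:normal} still hold, and now $D^TD$ is diagonal. For the neuron with $\vp=\vu_i$, the second equation in \eqref{eq:normal} reads $\vh=\Pi Y^T\vu_i$. Its energy is therefore $\vu_i^T\Sigma\vu_i=\lambda_i$. Finally, $RH^T=0$ makes $R$ orthogonal to $DH$, and the columns of $D$ are mutually orthogonal. By Pythagoras,
\[
\Loss=\|Y\|_\F^2-\|DH\|_\F^2=\tr(YY^T)-\sum_{i\in J}\lambda_i .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim \ref{claim:move}]
Put $\vg=\Pi Y^T\vu$. Then $\|\vg\|^2=\lambda$, and $\vu^TR\vg=\vu^TY\vg=\lambda$ because $\vu^TD=0$. By the definition of $\Pi$, we have $\vg=\tilde X^T\ve$ for some $\ve\in\R^\ell$. Let $(\vp,\vh)$ be the given neuron. Add $s\vu$ to its column of $D$ and $t\ve^T$ to its row of $E$. The output changes by
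$$N=(\vp+s\vu)(\vh+t\vg)^T-\vp\vh^T=s\,\vu(\vh+t\vg)^T+t\,\vp\vg^T .$$
The last two terms are orthogonal, since $\vu^T\vp=0$. By \eqref{eq:critical} we have $R\vh=0$ and $\vp^TR\vg=0$, so $\tr(RN^T)=\lambda st$. The loss therefore changes by exactly
$$\|N\|_\F^2-2\tr(RN^T)=\|\vh+t\vg\|^2s^2-2\lambda st+\lambda\|\vp\|^2t^2 .$$
The quadratic part of this polynomial in $(s,t)$ has determinant
$$\det\begin{pmatrix}\|\vh\|^2&-\lambda\\-\lambda&\lambda\|\vp\|^2\end{pmatrix}=\lambda\left(\|\vp\|^2\|\vh\|^2-\lambda\right)<0 ,$$
so it takes both signs.
\end{proof}

\section{Proof of Proposition \ref{prop:general}}\label{app:prop}
The lower bound is the usual argument for the maximum principle of \citet{Fan49}. Given $(D,E)$, let $P$ be the orthogonal projection onto the column space of $D$. The map $W\mapsto PW\Pi$ is an orthogonal projection of $\R^{m\times d}$, and its range contains $\overline{Y}$. With orthonormal $\vu_i$ satisfying $\Sigma\vu_i=\lambda_i\vu_i$, it follows that
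$$\Loss\ge\|Y\|_\F^2-\|PY\Pi\|_\F^2=\tr(YY^T)-\sum_{i\in[m]}\lambda_i\|P\vu_i\|^2 .$$
The weights $\|P\vu_i\|^2$ lie in $[0,1]$ and add up to $\tr P\le k$. The last sum is therefore at most $\sum_{i\in[k]}\lambda_i$.

Now take a critical point in the form given by Claim \ref{claim:energy}, so that $\Loss$ is $\tr(YY^T)$ minus the total energy. Number the neurons so that neuron $a$ has column $\vu_a$ for each $a\in J\cap[k]$. If every neuron $a\in[k]$ has energy at least $\lambda_a$, the lower bound is attained. Otherwise some neuron $a$ has energy less than $\lambda_a$. Then $a\notin J$, and Claim \ref{claim:move} with $\vu=\vu_a$ shows that the point is a saddle. \qed

\end{document}
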